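\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage{natbib}

\def\R{{\mathbb{R}}}
\def\pr{{\rm Pr}}
\def\E{{\mathbb E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newenvironment{proof}{\noindent {\sc Proof:}}{$\Box$ \medskip}

\title{The effect of overlap in randomized partition trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A spill tree answers nearest neighbor queries by splitting the data, along random directions, into cells that overlap slightly. Its failure probability has been bounded by an average of distance ratios, but the same average also bounds the failure probability of a tree with no overlap. We determine what the overlap contributes. For any data set and any query, we bound the failure probability by a new potential function, a regularized covariance determinant of the data around the query. We then evaluate this potential in two settings. For samples from a homogeneous measure of fixed dimension $d_o$, a spill tree with leaves of size $n_o$ fails with probability $O(1/n_o)$, where the earlier bound was $O(n_o^{-1/d_o})$. The new rate is tight, can be achieved in linear space, and is out of reach for the random projection tree. For documents of expected length $L$ from a topic model, and queries with a close neighbor, the guaranteed speedup over exhaustive search rises from $2^{O(\sqrt{L})}$ to $2^{\Omega(L)}$.
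\end{abstract}

\section{Introduction}

A partition tree is among the simplest indexes for nearest neighbor (NN) search. A set $S$ of $n$ points in $\R^d$ is divided recursively until each cell holds at most $n_o$ points. A query $q$ is sent down to a leaf and compared with the points stored there. This is fast, but it fails if some split on the way separates $q$ from its nearest neighbor. A popular remedy is to let sibling cells overlap \citep{MM01,LMGY04}. The resulting {\it spill trees} work well in experiments.

The standard analysis of these structures is due to \citet{DS13,DS15}; see also the monograph of \citet{B24}. Let $x_{(1)}, x_{(2)}, \ldots$ be the data points in order of distance from $q$, and put
$$ \Phi_m \ = \ \frac{1}{m} \sum_{i=2}^m \frac{\|q-x_{(1)}\|}{\|q-x_{(i)}\|} .$$
Project a cell of $m$ points onto a random direction, and let $F$ be the fraction that lands between $q$ and $x_{(1)}$. Dasgupta and Sinha show that $\E F \leq \Phi_m/2$. A split that overlaps by an $\alpha$ fraction on each side can fail only if $F \geq \alpha$, and by Markov's inequality this has probability at most $\Phi_m/(2\alpha)$. For data from a doubling measure of dimension $d_o$, the whole tree then fails with probability of order $d_o\, n_o^{-1/d_o}$. The same exponent $1/d_o$ appears in the recent bounds of \citet{BD26} for $k$-d trees on uniform data.

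This analysis does not explain why overlap is useful. A split at a random fractile, with no overlap, fails with probability at most $2\,\E F \leq \Phi_m$, which is the better of the two bounds. (The published bound for such splits has an extra factor $\ln (2e/\Phi_m)$. It disappears if one uses $\E F$ directly instead of integrating a tail bound.) Nor can the estimate of $\E F$ be improved by much, except for nearly collinear data. If overlap helps, the reason must lie in the tail of $F$. In this paper we ask what geometric quantity controls that tail, and how much overlap really gains.

\subsection{Trees with and without overlap}

We use the three trees of \citet{DS13}. Each cell with more than $n_o$ points receives an independent, uniformly random unit direction $U$, and its points are projected onto $U$. Fix an overlap $0 < \alpha \leq 1/4$, and let $t_- \leq t_o \leq t_+$ be the fractiles of the projected points at $1/2-\alpha$, $1/2$ and $1/2+\alpha$. There are three rules for routing a point $z$.
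\begin{itemize}
\item The {\it median rule} sends $z$ left if $z \cdot U < t_o$, and right otherwise.
\item The {\it overlapping rule} sends $z$ left if $z \cdot U < t_+$, and right if $z \cdot U \geq t_-$. It may do both.
\item The {\it perturbed rule} is like the median rule, but its threshold is at a fractile drawn uniformly from $[1/4,3/4]$.
\end{itemize}
The {\it spill tree} routes data by the overlapping rule and queries by the median rule. The {\it virtual spill tree} does the reverse. The {\it random projection tree} (RP tree), a variant of a structure of \citet{DF08}, uses the perturbed rule for both. A tree {\it fails} if $x_{(1)}$ is in none of the leaves that $q$ reaches. As in the earlier work, we disregard the effects of rounding and ties on fractiles. Our remarks about query time refer to the spill tree, in which a query reaches just one leaf.

\subsection{A sharper analysis of failure probability}

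For a set of points $A$, let $\Sigma_A = \frac{1}{|A|} \sum_{y \in A} (y-q)(y-q)^T$ be its second moment matrix about the query. For a number of points $h > 0$ and a length $\rho > 0$, define
$$ \Delta_h(\rho) \ = \ \max_{A \subseteq S,\ |A| \geq h} \ \det \left( I + \frac{\Sigma_A}{\rho^2} \right)^{-1/2} .$$
Our main result is that this potential governs the tail of $F$. If a cell has $m$ points and $r = \|q - x_{(1)}\|$, then
$$ \pr(F \geq \alpha) \ \leq \ 2 \, \Delta_{\alpha m/2}(16 r/\alpha) $$
for every configuration, in every dimension. Conversely, if the neighbor is displaced from $q$ orthogonally to the other points, then $\pr(F \geq \alpha) \geq \frac{1}{3} \Delta_{4 \alpha m}(r/2)$, however those points are arranged (Theorem~\ref{thm:tail}). Summing the upper bound along a path bounds the failure probability of either spill tree (Theorem~\ref{thm:tree}).

To see how $\Delta$ differs from $\Phi$, suppose the points of $A$ are at distance $R \gg \rho$ from $q$. If they form a tight cluster, then $\Sigma_A$ has one large eigenvalue and $A$ scores about $\rho/R$, much as it would in $\Phi$. If they are spread evenly over $d_o$ directions, the score is $(1 + R^2/(d_o\rho^2))^{-d_o/2}$, which scales like the $d_o$th power of $\rho/R$. Thus a spill tree benefits from every direction in which the data are spread out.

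We work this out for two kinds of data.
\begin{itemize}
\item Samples from a {\it homogeneous} measure of dimension $d_o$, such as a density bounded above and below on a compact $d_o$-dimensional manifold (Sections~\ref{sec:homog} and \ref{sec:lower}).
\item Documents from a topic model with expected length $L$ (Section~\ref{sec:topics}).
\end{itemize}
In the first case, write $\tau = n_o^{1/d_o}$ and regard $\alpha$ and the homogeneity constant as fixed. The worst-case failure probabilities are as follows, with each entry capped at a constant.
\begin{center}
\begin{tabular}{c|cc}
 & Upper bound from $\Phi$ & This paper \\ \hline
RP tree & $O((d_o + \ln n_o)/\tau)$ & $\Omega(d_o/\tau)$ \\
Either spill tree & $O(d_o/\tau)$ & $\Theta(d_o) \cdot \left(1 + \Theta(\tau^2)/d_o\right)^{-d_o/2}$
\end{tabular}
\end{center}
For fixed $d_o$, overlap therefore changes the rate from $n_o^{-1/d_o}$ to $1/n_o$. For large $d_o$, it changes the leaf size needed for a small constant failure probability from $\Omega(d_o)^{d_o}$ to $\Theta(\log d_o)^{d_o/2}$. The rate $1/n_o$ survives even if the overlap is reduced until the tree stores only $1.01\,n$ points. No analysis that looks only at distances from $q$ can give these bounds.

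In the second case, let $v$ be the Hamming distance from $q$ to its nearest neighbor. The earlier analysis supports leaves of size $n \cdot 2^{-O(\sqrt{L/v})}$. We show that size $O(n e^{-L/8} + \log n)$ suffices whenever $v$ is at most a small multiple of $L/\log L$.

These results concern a single tree searched without backtracking. Other methods, such as the cover tree \citep{BKL06}, take time $2^{O(d_o)} \log n$ on doubling measures, and we do not improve on that.

Several ingredients have a history in other fields. The maximization in $\Delta$ is a regularized, fixed-center form of the minimum covariance determinant problem of robust statistics \citep{R84}. \citet{G11} related the volumes of random $j$-dimensional simplices to the mass of ellipsoids, for fixed $j$ and with a loss of $2^{\Theta(j^2)}$. We need all $j$ at once with loss $2^{O(j)}$, and obtain this by adapting the change of density of \citet{L78}. For a bounded density on $\R^d$, \citet{DPP16} proved small-ball bounds for its projections outside an exponentially small set of directions. This is the closest precedent we know for our upper bound. Ours has no density assumption and no dependence on the ambient dimension.

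\section{A potential function for overlapping splits}

We say that $y$ {\it falls between} $q$ and $x$ if $y \cdot U$ lies in the closed interval with endpoints $q \cdot U$ and $x \cdot U$. The length of $U$ is irrelevant to this event, so we replace $U$ by a Gaussian vector $G \sim N(0,I)$. For a positive semidefinite matrix $P$, a standard normal $Z$ and $t \geq 0$, we will use
\begin{equation}
\E \, e^{-G^T P G/2} \ = \ \det(I+P)^{-1/2}
\qquad \mbox{and} \qquad
\pr(|Z| > t) \ \geq \ e^{-t^2}/\sqrt{2} .
\label{eq:gauss}
\end{equation}
The inequality follows by integrating $e^{-(t+u)^2/2} \geq e^{-t^2-u^2}$ over $u \geq 0$. Throughout this section, $q$ is the origin.

\subsection{How often do several given points fall between $q$ and $x$?}

Let $\vol(y_1, \ldots, y_j)$ be the $j$-dimensional volume of the parallelepiped spanned by $y_1, \ldots, y_j$, that is, the square root of their Gram determinant. For $j = 0$ it is 1. The case $j=1$ of the next lemma is, up to a constant, the three-point bound of \citet{K97} and \citet{DS13}.

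\begin{lemma}
Pick any $x$ with $\|x\| = r > 0$ and any $y_1, \ldots, y_j \in \R^d$, where $j \geq 1$. Then
$$ \vol(y_1, \ldots, y_j) \cdot \pr(\mbox{\rm all of $y_1, \ldots, y_j$ fall between $0$ and $x$}) \ \leq \ \sqrt{2} \, (1.6\, r)^j \sqrt{j!} .$$
\label{lemma:j-points}
\end{lemma}
\begin{proof}
Assume the volume $V$ is positive. Let $e = x/r$, $Z = G \cdot e$ and $H(G) = \max_i |G \cdot y_i|/r$. The event implies $H(G) \leq |Z|$, so its probability is at most
$$ \E \, e^{(Z^2 - H(G)^2)/4} \ = \ \sqrt{2} \ \E \, e^{-H(G')^2/4}, \qquad \mbox{where } G' \sim N(0, I + ee^T) .$$
The equality holds because $e^{z^2/4}$ times the $N(0,1)$ density is $\sqrt{2}$ times the $N(0,2)$ density.

The covariance of $(G' \cdot y_1, \ldots, G' \cdot y_j)$ dominates the Gram matrix of the $y_i$. The density of this vector is therefore at most $(2\pi)^{-j/2}/V$, and $\pr(H(G') \leq t) \leq (2rt)^j (2\pi)^{-j/2}/V$. If $\xi$ is an independent exponential variable of mean 1, then
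$$ \E \, e^{-H(G')^2/4} \ = \ \pr\left(H(G') \leq 2 \sqrt{\xi}\right) \ \leq \ \left( \frac{4r}{\sqrt{2\pi}} \right)^j \frac{\E \, \xi^{j/2}}{V} .$$
Finally, $4/\sqrt{2\pi} < 1.6$ and $\E \, \xi^{j/2} \leq (\E \, \xi^j)^{1/2} = \sqrt{j!}$.
\end{proof}

\subsection{From volumes to determinants}

Let $Y_1, Y_2, \ldots$ be independent uniform draws from a finite family of vectors $B$. The Cauchy--Binet formula gives
$$ \det(I + \Sigma_B) \ = \ \sum_{j \geq 0} \frac{1}{j!} \, \E \vol(Y_1, \ldots, Y_j)^2 .$$
Lemma~\ref{lemma:j-points} involves volumes rather than their squares, and a few outliers can make the mean square far larger than the squared mean. We now show that discarding half the points resolves this, for all $j$ simultaneously.

\begin{lemma}
Any finite nonempty family $B$ has a subfamily $A$ with $|A| \geq |B|/2$ and
$$ \det(I + \Sigma_A/8)^{1/2} \ \leq \ \sum_{j \geq 0} \frac{2^{j/2}}{\sqrt{j!}} \, \E \vol(Y_1, \ldots, Y_j) .$$
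\label{lemma:half}
\end{lemma}
\begin{proof}
There are finitely many subfamilies, so by continuity we may assume that no vector in $B$ is zero. Let $Y$ be uniform on $B$. Among positive weights $(w_y)_{y \in B}$ with $\E[1/w_Y] = 1$, choose those that minimize $\det M$, where
$$ M \ = \ I + P, \qquad P \ = \ \E[w_Y Y Y^T] .$$
The minimum is attained: the constraint forces $w_y \geq 1/|B|$, and $\det M \to \infty$ as any weight tends to infinity.

Put $a_y = y^T M^{-1} y$. The derivative of $\ln \det M$ with respect to $w_y$ is $a_y/|B|$. By Lagrange multipliers, there is thus a number $D$ with $a_y = D/w_y^2$ for all $y$. Multiplying by $w_y$ and averaging identifies $D$, and we have
$$ w_y \sqrt{a_y} \ = \ \sqrt{D}, \qquad D \ = \ \E[w_Y a_Y] \ = \ \tr(P M^{-1}) .$$

All eigenvalues of $M^{1/2}$ are at least 1, so this map expands $j$-dimensional volumes by at most $(\det M)^{1/2}$. Applying Hadamard's inequality to the vectors $M^{-1/2} y_i$ gives
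$$ \vol(y_1, \ldots, y_j) \ \leq \ (\det M)^{1/2} \sqrt{a_{y_1} \cdots a_{y_j}} .$$
We use this on one of the two volume factors in the Cauchy--Binet formula for $M$:
$$ \det M \ = \ \sum_{j \geq 0} \frac{1}{j!} \, \E \left[ w_{Y_1} \cdots w_{Y_j} \vol(Y_1, \ldots, Y_j)^2 \right]
\ \leq \ (\det M)^{1/2} \sum_{j \geq 0} \frac{D^{j/2}}{j!} \, \E \vol(Y_1, \ldots, Y_j) .$$

The dependence on $D$ can be removed by halving $P$. Each eigenvalue $\sigma$ of $P$ satisfies $1 + \sigma/2 \leq (1+\sigma) \exp(-\frac{\sigma}{2(1+\sigma)})$, so $\det(I + P/2) \leq e^{-D/2} \det M$. Also $e^{-D/2} (D/2)^j \leq j!$, which gives $e^{-D/4} D^{j/2} \leq 2^{j/2} \sqrt{j!}$. Hence
$$ \det(I + P/2)^{1/2} \ \leq \ \sum_{j \geq 0} \frac{2^{j/2}}{\sqrt{j!}} \, \E \vol(Y_1, \ldots, Y_j) .$$
Now take $A = \{y : w_y \geq 1/2\}$. Markov's inequality for $1/w_Y$ shows that $|A| \geq |B|/2$, and so $P \succeq \Sigma_A/4$.
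\end{proof}

\subsection{How often does a constant fraction fall between $q$ and $x$?}

The set of points falling between $q$ and $x$ changes with the direction, and there are too many possibilities for a union bound. We instead apply Markov's inequality to the total volume that this set spans.

\begin{thm}
Pick any set $S$ of $m$ points and any $q, x$ with $\|q-x\| = r > 0$. Let $F$ be the fraction of $S$ that falls between $q$ and $x$ in a random direction, and let $0 < \alpha \leq 1/4$.
\begin{enumerate}
\item[(a)] $\pr(F \geq \alpha) \ \leq \ 2 \, \Delta_{\alpha m/2}(16r/\alpha)$.
\item[(b)] If $x - q$ is orthogonal to $y - q$ for all $y \in S$, then $\pr(F \geq \alpha) \ \geq \ \frac{1}{3} \, \Delta_{4\alpha m}(r/2)$.
\end{enumerate}
\label{thm:tail}
\end{thm}
\begin{proof}
For (a), let $B$ be the random set of points of $S$ that fall between $q$ and $x$, and define
$$ X \ = \ 1 + \sum_{j \geq 1} \frac{1}{(4rm)^j \sqrt{j!}} \sum_{y_1, \ldots, y_j \in B} \vol(y_1, \ldots, y_j) .$$
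Applying Lemma~\ref{lemma:j-points} to each of the $m^j$ tuples from $S$, we get $\E X \leq 1 + \sqrt{2} \sum_{j \geq 1} 0.4^j < 2$.

Now fix a direction for which $|B| \geq \alpha m$. With $Y_1, Y_2, \ldots$ drawn uniformly from $B$,
$$ X \ \geq \ \sum_{j \geq 0} \frac{(\alpha/4r)^j}{\sqrt{j!}} \, \E \vol(Y_1, \ldots, Y_j) .$$
Apply Lemma~\ref{lemma:half} to $B$ scaled by $\alpha/(4\sqrt{2}\,r)$. It yields a set $A$ of at least $\alpha m/2$ points with
$$ X \ \geq \ \det \left( I + \frac{\alpha^2}{256\, r^2} \Sigma_A \right)^{1/2} \ \geq \ \frac{1}{\Delta_{\alpha m/2}(16r/\alpha)} .$$
The last quantity does not depend on the direction, so Markov's inequality proves (a).

For (b), let $A$ attain $\Delta_{4\alpha m}(r/2)$. Write $G \cdot x = rZ$ and $Q = G^T \Sigma_A G$. By orthogonality, $Z$ is independent of the projections of $S$. At least half of $A$ satisfies $(G \cdot y)^2 \leq 2Q$. If $r^2 Z^2 > 2Q$, then one of the intervals $[0, r|Z|]$ and $[-r|Z|, 0]$ therefore contains $|A|/4 \geq \alpha m$ projected points. The sign of $Z$ selects that interval with probability $1/2$. By (\ref{eq:gauss}),
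$$ \pr(F \geq \alpha) \ \geq \ \frac{1}{2\sqrt{2}} \, \E \, e^{-2Q/r^2} \ = \ \frac{1}{2\sqrt{2}} \det(I + 4\Sigma_A/r^2)^{-1/2} ,$$
and $2\sqrt{2} < 3$.
\end{proof}

Given any $S$, $q$ and $r$, the hypothesis of (b) can be met by placing $x$ along one additional coordinate. Thus, on every data set, (a) is the best bound on the tail of $F$ that uses only the distance of $x$ from $q$, up to a constant multiple and factors $O(1/\alpha)$ in the arguments of $\Delta$.

\section{Randomized spill trees}

We now pass from one split to the whole tree. It costs nothing to let the overlap depend on the size of the cell, so suppose that a cell with $m$ points uses overlap $\alpha_m \leq 1/4$. Let $m_1 > \cdots > m_\ell > n_o$ be the sizes of the internal cells on a root-to-leaf path. These are the same for all paths, and $m_{i+1} \leq (3/4) m_i$.

\subsection{The probability of failure}

\begin{thm}
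Build a spill tree or a virtual spill tree on any set $S$. Pick any query $q$, and let $r = \|q - x_{(1)}\| > 0$. The probability of failure, over the random directions, is at most
$$ 2 \sum_{m \in \{m_1, \ldots, m_\ell\}} \Delta_{\alpha_m m/2}(16 r/\alpha_m) .$$
The probability of missing any of the $k$ nearest neighbors is at most $k$ times this expression, evaluated at $r = \|q - x_{(k)}\|$.
\label{thm:tree}
\end{thm}
\begin{proof}
Let $x = x_{(1)}$. One of $q$ and $x$ is routed by the median rule; follow its path. The tree fails only if, at some cell on this path, the other point is not sent to the same child. In that case the interval between their projections contains $[t_-, t_o]$ or $[t_o, t_+]$, and hence an $\alpha_m$ fraction of the cell. Given the earlier splits, the cell is a fixed subset of $S$ and its direction is uniform. We can therefore apply Theorem~\ref{thm:tail}(a) and sum along the path, since the potential of a subset is at most that of $S$.

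This argument works for any data point $x$. The second claim follows from a union bound, because $\Delta_h(\rho)$ is nondecreasing in $\rho$.
\end{proof}

The earlier bound is a consequence, up to a factor depending on $\alpha$. For $h > 2$, let $i = \lceil h/2 \rceil$. At least half of any set $A$ of $h$ or more points is as far from $q$ as $x_{(i)}$. Since $\det(I+P) \geq \tr P$, we get, for any $m \geq i$,
$$ \Delta_h(\rho) \ \leq \ \frac{\sqrt{2} \, \rho}{\|q - x_{(i)}\|} \ \leq \ \frac{3\rho}{r} \, \Phi_i \ \leq \ \frac{3 \rho}{r} \cdot \frac{m}{i} \, \Phi_m .$$

\subsection{Is superlinear space necessary?}

With constant overlap, a spill tree stores $n^{1+\Theta(\alpha)}$ points. We will see that on data of dimension $d_o \geq 1$, large cells need very little overlap. Call a spill tree {\it tapered} if
$$ \alpha_m \ = \ \alpha \, (n_o/m)^{1/(4d_o)} .$$
Each level multiplies the number of stored points by $1 + 2\alpha_m$. Moreover
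\begin{equation}
\sum_{i=1}^\ell (n_o/m_i)^{1/(4d_o)} \ \leq \ \sum_{i \geq 0} (3/4)^{i/(4d_o)} \ \leq \ 16 \, d_o .
\label{eq:geometric}
\end{equation}
A tapered tree therefore stores at most $e^{32 \alpha d_o} n$ points, and a query still reads only one leaf.

\section{Bounding $\Delta$}

To show that $\Delta$ is small, we must show that no large subset of the data has a small determinant. It suffices to look at pairwise distances. The next lemma is a form of a classical fact of information theory: the cutoff rate of a Gaussian channel is at most its capacity \citep{G68}. For a distribution $\nu$, we write $\Sigma_\nu = \E_{Y \sim \nu} (Y-q)(Y-q)^T$.

\begin{lemma}
If $Y, Y'$ are independent draws from a distribution $\nu$ of bounded support, then
$$ \det(I + \Sigma_\nu/\rho^2)^{-1/2} \ \leq \ \E \exp \left( - \frac{\|Y - Y'\|^2}{8\rho^2} \right) .$$
\label{lemma:pairs}
\end{lemma}
\begin{proof}
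Take $q = 0$ and $\rho = 1$. Let $f$ and $g$ be the densities of $N(0,I)$ and $N(0, I + \Sigma_\nu)$, and let $\psi(z) = \E \sqrt{f(z-Y)}$. Completing the square shows that $\int \psi^2 = \E \, e^{-\|Y-Y'\|^2/8}$. With $G \sim N(0,I)$ independent of $Y$, the Cauchy--Schwarz and Jensen inequalities give
$$ \left( \int \psi^2 \right)^{1/2} \ \geq \ \int \psi \sqrt{g} \ = \ \E \sqrt{\frac{g(Y+G)}{f(G)}} \ \geq \ \exp \left( \frac{1}{2} \, \E \ln \frac{g(Y+G)}{f(G)} \right) \ = \ \det(I + \Sigma_\nu)^{-1/4} .$$
The last step uses $\E (Y+G)(Y+G)^T = I + \Sigma_\nu$.
\end{proof}

\begin{cor}
Suppose that each data point has at most $N$ data points, itself included, within distance $R$. Then either spill tree, with constant overlap $\alpha$ and depth $\ell$, fails with probability at most
$$ \frac{16 N}{\alpha n_o} \ + \ 2\ell \exp \left( - \frac{\alpha^2 R^2}{2048 \, \|q - x_{(1)}\|^2} \right) .$$
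\label{cor:crowding}
\end{cor}
\begin{proof}
Lemma~\ref{lemma:pairs} gives $\Delta_h(\rho) \leq N/h + e^{-R^2/(8\rho^2)}$. Substitute this in Theorem~\ref{thm:tree}, and use $\sum_i 1/m_i \leq 4/n_o$.
\end{proof}

For example, suppose the data points are more than $R$ apart and the query is within $r$ of one of them. A ratio $R/r$ of order $\sqrt{\log \log n}$ then makes failure unlikely, with leaves of constant size. The bound based on $\Phi$ requires a ratio of order $\log n$.

\subsection{Data drawn from a homogeneous measure}
\label{sec:homog}

Let $d_o, \kappa \geq 1$. We call a distribution $\mu$ on $\R^d$ {\it $(d_o,\kappa)$-homogeneous at $q$} if the distance from $q$ to a random point of $\mu$ has a continuous distribution, and
\begin{equation}
\mu(B(z, \lambda t)) \ \leq \ (\kappa \lambda)^{d_o} \, \mu(B(q,t)) \qquad \mbox{for all $z \in \R^d$, $t > 0$, $\lambda \geq 1$.}
\label{eq:homog}
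\end{equation}
Here $B(z,t)$ is a closed ball. For $z = q$, this is a doubling condition. Allowing other centers says that no region is enormously denser than the vicinity of $q$. Inequality (\ref{eq:homog}) holds at every point of the support if balls of radius $t$ centered in the support have mass between $a t^{d_o}$ and $a' t^{d_o}$, for $t$ up to the diameter; one can take $\kappa = 2(a'/a)^{1/d_o}$. It also holds, for some $\kappa$, for any bounded density on $\R^{d_o}$ that is continuous and positive at $q$.

From here on, $c$ and $C$ denote positive absolute constants whose values may change from line to line. Our bounds involve the function
$$ T(u) \ = \ (1 + u/d_o)^{-d_o/2} .$$
It behaves like $e^{-\Theta(u)}$ for $u \leq d_o$, and like a power of $u$ thereafter. We will need three properties:
\begin{equation}
T(u) \geq e^{-u/2}, \qquad T(u/j^{2/d_o}) \leq j \, T(u) \mbox{\ \ for $j \geq 1$}, \qquad T(tu) \leq t^{-1/4} \, T(u) \mbox{\ \ for $t, u \geq 1$} .
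\label{eq:T}
\end{equation}
The first two are immediate. For the third, put $p = u/(u+d_o)$. Then $(1 + tu/d_o)/(1+u/d_o) = 1 - p + pt \geq t^p$, and $p \, d_o \geq 1/2$.

\begin{thm}
Suppose $\mu$ is $(d_o,\kappa)$-homogeneous at $q$, and draw $x_1, \ldots, x_n$ independently from $\mu$. For either spill tree, with constant or tapered overlap,
$$ \pr(\mbox{\rm failure}) \ \leq \ C \, d_o \ T \! \left( \frac{c \, \alpha^2 (\alpha n_o)^{2/d_o}}{\kappa^2} \right) .$$
The probability is over both the data and the tree.
\label{thm:homog}
\end{thm}
\begin{proof}
Let $r = \|q - x_{(1)}\|$. We first show that for any overlap $\alpha \leq 1/4$ and any $h \leq n/8$,
\begin{equation}
\E \, \Delta_h(16r/\alpha) \ \leq \ C \, T(u), \qquad \mbox{where } u = \frac{c_1 \alpha^2 h^{2/d_o}}{256 \, \kappa^2}
\label{eq:mean}
\end{equation}
and $c_1$ is the constant of Lemma~\ref{lemma:sample} in the appendix. If $u < 1$, this is trivial by (\ref{eq:T}). So assume $u \geq 1$, in which case $1/T(u) \leq (2u)^{d_o/2} \leq h$.

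Put $r_0 = 0$, and for integers $1 \leq j \leq h$ choose $r_j$ with $n \mu(B(q,r_j)) = j$. Then $\pr(r > r_j) \leq e^{-j}$. By (\ref{eq:homog}), Lemma~\ref{lemma:sample} applies with $\rho = 16 r_j/\alpha$ and $b = 16 \kappa j^{1/d_o}/\alpha$. Hence, outside an event of probability $C/h$,
$$ \Delta_h(16 r_j/\alpha) \ \leq \ 2 \, T(u/j^{2/d_o}) \ \leq \ 2j \, T(u) \qquad \mbox{for all $1 \leq j \leq h$.} $$
Since $\Delta_h(\rho)$ is at most 1 and is nondecreasing in $\rho$, we can split into the cases $r_{j-1} < r \leq r_j$ to get
$$ \E \, \Delta_h(16r/\alpha) \ \leq \ \sum_{j \geq 1} e^{-(j-1)} \, 2j \, T(u) + e^{-\lfloor h \rfloor} + \frac{C}{h} .$$
This proves (\ref{eq:mean}).

Now apply (\ref{eq:mean}) to each term of Theorem~\ref{thm:tree}. Let $u(m)$ be the value of $u$ for overlap $\alpha_m$ and $h = \alpha_m m/2$, and let $u_o = u(n_o)$. Then $u_o \geq c \, \alpha^2 (\alpha n_o)^{2/d_o}/\kappa^2$, and we may again assume $u_o \geq 1$. The quantity $u(m)$ is proportional to $\alpha_m^{2 + 2/d_o} m^{2/d_o}$, and $2 + 2/d_o \leq 4$. Thus $u(m) \geq (m/n_o)^{1/d_o} u_o$, with or without tapering. By (\ref{eq:T}) and (\ref{eq:geometric}),
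$$ \sum_{i=1}^\ell T(u(m_i)) \ \leq \ T(u_o) \sum_{i=1}^\ell (n_o/m_i)^{1/(4d_o)} \ \leq \ 16 \, d_o \, T(u_o) ,$$
which completes the proof.
\end{proof}

The bound depends on neither $n$ nor $d$. Since $T(u) \leq (d_o/u)^{d_o/2}$, it is at most
$$ \left( \frac{C \kappa \sqrt{d_o}}{\alpha} \right)^{d_o} \frac{1}{\alpha n_o} .$$
In particular, a tapered tree with $\alpha = \eta/(32 d_o)$ and $0 < \eta \leq 1$ stores at most $e^\eta n$ points and still has rate $O(1/n_o)$. Next, $T(u) \leq e^{-u/4}$ for $u \leq d_o$. So when $d_o$ is large, any fixed failure probability is reached with $n_o = \alpha^{-1} \, O(\kappa^2 \alpha^{-2} \log d_o)^{d_o/2}$.

\subsection{Can the rate be improved, or the assumptions dropped?}
\label{sec:lower}

One construction shows that Theorem~\ref{thm:homog} is tight for constant $\alpha$ and $\kappa$, that it fails for the RP tree, and that the centers $z \neq q$ in (\ref{eq:homog}) are needed.

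\begin{thm}
Pick integers $d_o \geq 1$ and $n_o \geq 8$, and let $\tau = n_o^{1/d_o}$ and $n = 64^{d_o} n_o$. There are a query $q$ and distributions $\mu, \mu'$ on $\R^{3d_o}$ such that $\mu$ is $(d_o, 400)$-homogeneous at $q$, and the distance from $q$ has the same law under $\mu$ and $\mu'$. For samples of size $n$, and any overlaps at most $1/4$:
\begin{enumerate}
\item[(a)] Under $\mu$, either spill tree fails with probability at least $c \min(1, d_o \, T(C\tau^2))$.
\item[(b)] Under $\mu'$, either spill tree fails with probability at least $c \min(1, d_o/\tau)$.
\item[(c)] Under $\mu$, the RP tree fails with probability at least $c \min(1, d_o/\tau)$.
\end{enumerate}
\label{thm:lower}
\end{thm}
\begin{proof}
Let $s = n^{-1/d_o} = 1/(64\tau)$. Take mutually orthogonal $d_o$-dimensional subspaces $V_0, V_1, V_2$ and unit vectors $e_i \in V_i$. The distribution $\mu$ spreads mass $1 - 2/n$ uniformly over the truncated cone
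$$ K \ = \ \{ y \in V_0 : \ 10s \leq \|y\| \leq 1, \ \ y \cdot e_0 \geq \|y\|/2 \} ,$$
and mass $1/n$ uniformly over each of the balls $B(2s e_i, s) \cap V_i$, for $i = 1,2$. The query is $q = 2s e_1$. To obtain $\mu'$, move each $y \in K$ to $\|y\| e_0$. This preserves its distance from $q$.

We first check homogeneity. The set $K$ contains a $d_o$-dimensional ball of radius $1/8$ around $(3/4) e_0$. Thus $\mu(B(z,t)) \leq (8t)^{d_o} + 2t^{d_o} \leq (10t)^{d_o}$ for all $z$ and $t$. In the other direction, the ball in $V_1$ alone gives $\mu(B(q,t)) \geq (t/40)^{d_o}$ for $t \leq 40s$. For $40s \leq t \leq 2$, the ball $B(q,t)$ contains $K \cap B(0,t/2)$, whose mass is at least $\frac{1}{4} (t/2)^{d_o} \geq (t/40)^{d_o}$. For $t \geq 2$ it has mass 1. So (\ref{eq:homog}) holds with $\kappa = 400$.

With probability $(1-2/n)^{n-1} \geq 1/10$, the sample has no point in $V_1$ and exactly one point $x$ in $V_2$. Fix such a sample. Then $x$ is the unique nearest neighbor of $q$. Follow the path of $q$, or of $x$ in the virtual spill tree. Each child keeps at least a quarter of its parent's points, so this path has at least $3d_o$ internal cells. Suppose each of them separates $q$ from $x$ with probability at least $p$, given that no earlier cell has. Then the overall failure probability is at least $(1 - (1-p)^{3d_o})/10 \geq c \min(1, d_o p)$.

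It remains to find $p$. Fix a cell reached by both $q$ and $x$, and let $A$ consist of its points other than $x$. Let $G_0$ be the component of $G$ in $V_0$. The variables $G \cdot q$, $G \cdot x$ and $G_0$ are independent, and the first two have variance at least $s^2$. By (\ref{eq:gauss}), for any $w \geq 0$ that depends only on $G_0$,
\begin{equation}
\pr(G \cdot q < -w \mbox{ and } G \cdot x > w \mid G_0) \ \geq \ e^{-2w^2/s^2}/8 .
\label{eq:straddle}
\end{equation}

For the spill trees, let $P = \frac{1}{|A|} \sum_{y \in A} yy^T$ and $w = 3 \sqrt{G^T P G}$. At least $8/9$ of $A$, and so more than $3/4$ of the cell, projects into $[-w,w]$. This interval therefore contains $t_-$, $t_o$ and $t_+$, and the event in (\ref{eq:straddle}) separates $q$ from $x$. By (\ref{eq:gauss}), its probability is at least $\frac{1}{8} \det(I + 36 P/s^2)^{-1/2}$. We have $\tr P \leq 1$. Under $\mu$, the rank of $P$ is at most $d_o$, and the inequality of arithmetic and geometric means lets us take $p = T(36/s^2)/8$. Under $\mu'$, the rank is 1, and we can take $p = s/49$. This proves (a) and (b).

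For the RP tree, condition on the fractile, and suppose the threshold is the $j$th smallest projection in the cell. Let $t$ be the $j$th smallest projection of $A$. If $|t| \leq s$, and the event in (\ref{eq:straddle}) holds with $w = s$, then the threshold equals $t$ and separates $q$ from $x$. So it suffices to show that $\pr(|t| \leq s) \geq cs$.

Write $G_0 = Z e_0 + G'$, with $G'$ orthogonal to $e_0$. Each $y \in A$ has $|G' \cdot y| \geq 2\|y\|$ with probability less than $1/20$. Hence, with probability at least $1/2$, this holds for at most a tenth of $A$. Fix such a $G'$. Since $y \cdot e_0 \geq \|y\|/2$, nine tenths of the projections are positive when $Z = 4$, and nine tenths are negative when $Z = -4$. Thus $t$, which is a 1-Lipschitz function of $Z$, vanishes somewhere in $[-4,4]$. It follows that $|t| \leq s$ on a subinterval of $[-5,5]$ of length $2s$, and this has probability at least $cs$.
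\end{proof}

A bound that depends only on the distances $\|q - x_i\|$ cannot distinguish $\mu$ from $\mu'$. By (b), no such bound can prove Theorem~\ref{thm:homog}. Note that the theorem above is a worst-case statement: its distributions depend on $n_o$, and particular distributions may be easier.

\subsection{Documents from a topic model}
\label{sec:topics}

We use the document model of \citet{DS13}. A document is a binary vector with one coordinate per word. It is generated by choosing a topic at random, and then including each word independently, with a probability below $1/2$ that depends on the word and the topic. Let $L$ be the smallest expected document length of any topic. On binary vectors, squared Euclidean distance equals Hamming distance.

\begin{thm}
Draw $n$ documents independently, and let $N = 6n e^{-L/8} + 2\log_2 n + 1$. With probability at least $1 - 1/n$ over the data, the following holds for every query. If its nearest neighbor is at Hamming distance $v \geq 1$, then either spill tree, with constant overlap $\alpha$ and depth $\ell$, fails with probability at most
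$$ \frac{16 N}{\alpha n_o} \ + \ 2\ell \exp \left( - \frac{\alpha^2 L}{4096 \, v} \right) .$$
\end{thm}
\begin{proof}
Fix a binary vector $z$ and a topic. A word of probability $p$ disagrees with $z$ with probability $p$ or $1-p$, and so with probability at least $p$. The Hamming distance from $z$ to a random document is therefore a sum of independent indicators with mean at least $L$. By a Chernoff bound, it is at most $L/2$ with probability at most $e^{-L/8}$. The same holds after averaging over topics.

A binomial variable reaches $t$ with probability at most $2^{-t}$ whenever $t$ is at least six times its mean. So each data point has more than $N$ data points within Hamming distance $L/2$ with probability at most $1/n^2$. Take a union bound, and apply Corollary~\ref{cor:crowding} with $R^2 = L/2$.
\end{proof}

To achieve failure probability $\delta$, take $n_o = 32N/(\alpha\delta)$. The depth is then $\ell = O(\min(L, \log n))$, and the guarantee covers every query with $v \leq \alpha^2 L/(4096 \ln (4\ell/\delta))$. For constant $\alpha$ and $\delta$, the spill tree answers these queries after examining $O(n e^{-L/8} + \log n)$ documents.

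\appendix

\section{Technical lemma}

The following lemma controls all large subsets of a sample at once, with no dependence on $n$ or $d$. Its proof combines an exchange argument from optimal design \citep{F72,MSTX19} with a sample compression bound \citep{LW86}.

\begin{lemma}
Let $c_1 = 1/(48 \cdot 30^2)$. Suppose that for some $\rho > 0$, $b \geq 2$ and $d_o \geq 1$,
$$ n \, \mu(B(z, \lambda\rho)) \ \leq \ (b\lambda)^{d_o} \qquad \mbox{for all $z$ and all $\lambda \geq 1$.} $$
Pick any $q$ and $0 < h \leq n$, and draw $n$ points independently from $\mu$. With probability at least $1 - C/h^2$,
$$ \Delta_h(\rho) \ \leq \ 2 \, T(c_1 h^{2/d_o}/b^2) .$$
\label{lemma:sample}
\end{lemma}
\begin{proof}
Take $q = 0$ and $\rho = 1$. Put $s = h^{1/d_o}/(30b)$, $u = s^2/48$ and $M = 1/(2T(u))$. The claim is that $\Delta_h(1) \leq 1/M$. We may assume that $h$ exceeds any given constant and that $M > 1$. Then $u > 1$ by (\ref{eq:T}), and hence
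$$ 2^{d_o} \ \leq \ b^{d_o} \ \leq \ h, \qquad M \ \leq \ (2u)^{d_o/2} \ \leq \ h .$$
Call a bounded measurable set {\it thin} if every distribution $\nu$ on it has $\det(I + \Sigma_\nu/4) \leq M^2$. We will show that thin sets have little mass, and that a violation of the claim puts many data points in a thin set determined by a few of them.

\medskip\noindent
{\it Thin sets have mass less than $h/(30n)$.}
Otherwise, let $\nu$ be $\mu$ conditioned on such a set. Then $\nu(B(z,\lambda)) \leq (\lambda/s)^{d_o}$ for all $z$ and $\lambda \geq 1$. For independent $Y, Y' \sim \nu$, the variable $\max(\|Y-Y'\|^2, 1)$ therefore stochastically dominates $s^2 W$, where $W \sim \mbox{Beta}(a,1)$ and $a = d_o/2$. If $\gamma \sim \mbox{Gamma}(a+1)$ is independent of $W$, then $W\gamma \sim \mbox{Gamma}(a)$. So by Jensen's inequality, for $\theta \geq 0$,
$$ \E \, e^{-\theta W} \ \leq \ \E \, e^{-\theta W \gamma/(a+1)} \ = \ \left( 1 + \frac{\theta}{a+1} \right)^{-a} \ \leq \ T(2\theta/3) .$$
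Lemma~\ref{lemma:pairs}, with $\rho = 2$, now gives
$$ 2 \, T(u) \ = \ 1/M \ \leq \ \E \, e^{-\|Y-Y'\|^2/32} \ \leq \ e^{1/32} \, \E \, e^{-s^2 W/32} \ \leq \ e^{1/32} \, T(u) ,$$
a contradiction.

\medskip\noindent
{\it A violation yields a thin set with a short description.}
For positive semidefinite $P$, let $D(P) = \tr(P(I+P)^{-1})$, which is at most $\ln \det(I+P)$. For $t > 0$, define the ellipsoid
$$ E(P,t) \ = \ \{ y : \ y^T (I+P)^{-1} y \leq t \, D(P) \} .$$
By concavity, $\ln\det(I+P') \leq \ln\det(I+P) + \tr((I+P)^{-1} P') - D(P)$ for any positive semidefinite $P'$. Therefore
\begin{equation}
\det(I + \Sigma_\nu/t) \ \leq \ \det(I+P) \qquad \mbox{for every distribution $\nu$ on $E(P,t)$.}
\label{eq:ellipsoid}
\end{equation}

Suppose some set $A$ of at least $h$ data points has $\det(I + \Sigma_A) < M^2$. The average of $y^T (I+\Sigma_A)^{-1} y$ over $A$ is $D(\Sigma_A)$, so $A' = A \cap E(\Sigma_A, 2)$ has at least $h/2$ points. Applying (\ref{eq:ellipsoid}) to point masses shows that they all lie in $B(0,2h)$. Let $k = \lceil 4 \ln h \rceil$. Choose $y_1, \ldots, y_k \in A'$, with repetition allowed, to maximize $\det(I+P)$, where
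$$ P \ = \ \frac{1}{2k} \sum_{i=1}^k y_i y_i^T .$$
By (\ref{eq:ellipsoid}), $\det(I+P) \leq M^2$. Thus $D(P) \leq k/2$, and a further use of (\ref{eq:ellipsoid}) shows that $E(P,4)$ is thin.

The numbers $t_i = y_i^T (I+P)^{-1} y_i/(2k)$ sum to $D(P)$, so some $t_i \leq D(P)/k \leq 1/2$. Removing this $y_i$ multiplies the determinant by $1 - t_i$. Inserting any $y \in A'$ in its place then multiplies it by at least $1 + y^T (I+P)^{-1} y/(2k)$. By maximality,
$$ y^T (I+P)^{-1} y \ \leq \ \frac{2k \, t_i}{1 - t_i} \ \leq \ 4 \, D(P) .$$
Hence the thin set $E(P,4)$ contains all of $A'$.

\medskip\noindent
{\it Such a set is unlikely to exist.}
Fix a $k$-tuple of sample indices, and condition on the corresponding points. Suppose they lie in $B(0,2h)$ and their matrix $P$ has $\det(I+P) \leq M^2$. The number of other sample points in the thin set $E(P,4)$ is then binomial with mean less than $h/30$. It reaches $h/2 - k \geq h/4$ with probability at most $(4e/30)^{h/4} \leq e^{-h/4}$.

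The expected number of sample points in $B(0,2h)$ is at most $(2bh)^{d_o} \leq h^{d_o+2}$. Each entry of a tuple is either new or a repeat of an earlier one, so the expected number of $k$-tuples in this ball is at most $(h^{d_o+2} + k)^k$. Since $d_o \leq \log_2 h$, this is $\exp(O(\ln^3 h))$. A violation therefore has probability at most $\exp(O(\ln^3 h) - h/4) \leq C/h^2$.
\end{proof}

\end{document}
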